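# A short proof of the common-path pricing theorem for multi-period traffic routing

Claude

*Autonomous unpublished manuscript*

*Keywords:* OR in telecommunications; Routing; Column generation; Rerouting penalties

**Abstract.** We revisit the pricing problem of multi-period traffic routing, in which a change of path incurs a non-negative penalty that may depend on the period but not on the paths involved. Gamvros and Raghavan (2012) build a pricing graph from a list of shortest paths for each period. They show that it contains an optimal solution whenever the lists of certain blocks of consecutive periods share a path. We give a short, self-contained proof of this theorem with its hypotheses and its graph unchanged. In each block we apply a single function to the paths of an optimal solution. A function sends equal paths to equal paths, so it cannot create a rerouting. Similar substitutions prove their second theorem on a subgraph of the graph they use, and their theorem on non-negative path-dependent penalties.

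## 1. Introduction

A satellite operator that moves a customer to another route must usually compensate that customer. Routes for different periods therefore have to be planned together. Gamvros and Raghavan (2012) do this by branch-and-price-and-cut, with one column for each *super-path*, that is, each choice of one path per period for a customer. The pricing problem asks for a super-path that minimizes the sum of routing costs and rerouting penalties.

Their pricing algorithm lists the $K_t$ shortest paths of each period $t$, lets nearby periods borrow paths from each other's lists, and optimizes over the resulting *pricing graph*. The central result, their Theorem 1, tells the algorithm when the lists are long enough. Set aside the periods whose list is complete, or spans a cost range larger than the sum of the two adjacent penalties. The remaining periods fall into blocks of consecutive periods. If the lists within each block have a path in common, then the pricing graph contains an optimal super-path. The penalties here are non-negative and do not depend on which paths are exchanged.

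In this paper we give a simpler proof of that theorem. The published proof selects a path of an optimal super-path that is missing from the graph and follows it forwards and backwards in time. It distinguishes four subcases according to how the block meets the ends of the horizon, shows that the stretch on which the path is used stays inside the block, replaces that stretch, and repeats. We instead define one function per block, which fixes the listed and borrowed paths and sends every other path to the common one. Applying these functions once proves the theorem. There are no stretches to locate, no subcases for the ends of the horizon, and no iteration.

### 1.1. Related literature

The model and its column generation approach go back to Gamvros (2006) and Gamvros and Raghavan (2012). The two replacement paths in our proof, a shortest path outside the blocks and a common path inside them, are the ones these authors use. We know of no earlier proof of the theorem other than theirs.

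The closest later work is that of Lamothe et al. (2023). Their review of the method (Section 4.2) proves the elementary stopping rule in which every list covers a cost range of two penalties, and only mentions the refinements studied here. They observe that the lists can be exponentially long, and they give polynomial pricing schemes based on a best path for each time interval. Those schemes use different candidate sets from the ones in the theorem.

The proof technique comes from discrete energy minimization, where our objective is a Potts energy on a chain. Discarding a choice by a one-period exchange is dead-end elimination (Desmet et al., 1992). Moving many variables to a single label underlies the expansion moves of Boykov et al. (2001) and the partial optimality method of Kovtun (2003). Our maps are *subset-to-one substitutions* in the sense of Shekhovtsov (2014) and Shekhovtsov et al. (2015). Our contribution is to recognize that the pricing graph admits such a map for which the verification is immediate. No result from these papers is needed below.

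Section 2 defines the pricing problem. Section 3 gives the proof and then an extension, and Section 4 concludes. Path-dependent penalties are treated in the Appendix.

## 2. Problem formulation

Fix a customer, and number the periods in which it has demand $1,\ldots,T$. Let $P^t$ be the finite, non-empty set of its feasible paths in period $t$. A route that exists in several periods is regarded as the same element of the corresponding sets $P^t$. Path $q\in P^t$ has a real cost $h_t(q)$ in period $t$, which includes any dual prices.

A change of path between periods $t-1$ and $t$ costs $e_t\geqslant 0$, and we put $e_1=e_{T+1}=0$. A super-path is a sequence $p=(p_1,\ldots,p_T)$ with $p_t\in P^t$. Up to an additive constant, its reduced cost is

$$C(p)=\sum_{t=1}^{T}h_t(p_t)+\sum_{\substack{2\leqslant t\leqslant T\\ p_{t-1}\neq p_t}}e_t. \tag{1}$$

We call $p$ *optimal* if it minimizes $C$ over all super-paths.

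Order $P^t$ as $q^t_1,q^t_2,\ldots$ by non-decreasing cost, breaking ties arbitrarily. For a given $K_t$ with $1\leqslant K_t\leqslant |P^t|$, the list of period $t$ and its cost range are

$$R^t=\{q^t_1,\ldots,q^t_{K_t}\},\qquad g_t=h_t(q^t_{K_t})-h_t(q^t_1).$$

By construction,

$$h_t(q)\leqslant h_t(q^t_{K_t})\leqslant h_t(q')\qquad\text{for all } q\in R^t,\ q'\in P^t\setminus R^t. \tag{2}$$

Given candidate sets $S^t\subseteq P^t$, the pricing graph has one layer of nodes $S^t$ for each period, all arcs from each layer to the next, and a dummy origin and destination. It therefore *contains* a super-path $p$ exactly when $p_t\in S^t$ for every $t$.

## 3. Solution approach

### 3.1. The pricing graph

Call period $t$ *closed* if $R^t=P^t$ or $g_t>e_t+e_{t+1}$, and *open* otherwise. A *block* is a maximal interval of open periods. For a block $B$, let $\overline B$ consist of $B$ and the periods adjacent to it, which are closed. Define

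$$U_B=\bigcup_{r\in\overline B}R^r,\qquad S^t=\begin{cases}R^t,&\text{if $t$ is closed},\\ U_B\cap P^t,&\text{if $t$ lies in block $B$}.\end{cases} \tag{3}$$

Note that $R^t\subseteq S^t$ for all $t$. Let $G'$ be the pricing graph on these sets. The common-path condition is

$$\bigcap_{t\in B}R^t\neq\emptyset\qquad\text{for every block } B. \tag{4}$$

These are exactly the graph and the hypothesis of Theorem 1 in Gamvros and Raghavan (2012), who express them through four offsets $t_a,t_b,t_c,t_d$ and the sets $F^t(R^r)=R^r\cap P^t$. For a closed period all four offsets are zero. For $t$ in a block $B$, their definitions give $[t-t_b,\,t+t_a]=\overline B$ and $[t-t_d,\,t+t_c]=B$. Hence their candidate set $\bigcup_{r=t-t_b}^{t+t_a}F^t(R^r)$ is our $S^t$. Their Condition (9), that $\bigcap_{r=t-t_d}^{t+t_c}F^t(R^r)\neq\emptyset$ for all $t$, is automatic in closed periods and is Condition (4) in open ones.

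### 3.2. Pricing with a common path

**Theorem 1** (Gamvros and Raghavan, 2012)**.** *If Condition (4) holds, then some optimal super-path lies in $G'$.*

**Proof.** Let $p$ be an optimal super-path. Then

$$p_t\in R^t\qquad\text{for every closed period } t. \tag{5}$$

Otherwise $R^t\neq P^t$, and by (2) replacing $p_t$ with $q^t_1$ would save at least $g_t>e_t+e_{t+1}$ in routing cost while adding at most $e_t+e_{t+1}$ in penalties.

For each block $B$ choose $z_B\in\bigcap_{t\in B}R^t$, and define

$$f_B(q)=\begin{cases}q,&\text{if } q\in U_B,\\ z_B,&\text{otherwise}.\end{cases}$$

Put $p'_t=f_B(p_t)$ for $t\in B$, and $p'_t=p_t$ for closed $t$. By (3) and (5), $p'$ lies in $G'$. Every change replaces a path outside $R^t$ by one inside $R^t$, so by (2) no routing cost increases.

By (5), the formula $p'_t=f_B(p_t)$ holds on all of $\overline B$, because $f_B$ fixes $U_B$. Any two consecutive periods are both closed or lie in a common $\overline B$, so the same function (the identity or $f_B$) is applied in both. Thus $p_{t-1}=p_t$ implies $p'_{t-1}=p'_t$, and no penalty is added. Hence $C(p')\leqslant C(p)$. □

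### 3.3. Pricing without a common path

The proof of Theorem 1 is now complete, and we turn to an extension. The substitute path may vary within a block, provided each change is paid for by the saving in that period. Suppose that paths $z_t\in R^t$ can be chosen for the open periods so that

$$h_t(q^t_{K_t})-h_t(z_t)\geqslant e_t\qquad\text{whenever $t-1$ and $t$ are open and } z_{t-1}\neq z_t. \tag{6}$$

Condition (4) is the case in which $z_t$ is constant on each block.

**Theorem 2.** *If paths satisfying Condition (6) exist, then some optimal super-path lies in $G'$.*

**Proof.** Let $p$ be optimal. Statement (5) still holds, since its proof did not use Condition (4). Obtain $p'$ by replacing every $p_t\notin S^t$ with $z_t$. By (5), only open periods are affected. Then $p'$ lies in $G'$, and by (2) no routing cost increases.

Suppose a penalty is added at $t$, so that $p_{t-1}=p_t=q$ but $p'_{t-1}\neq p'_t$. One of the two periods was changed, so it lies in a block $B$ with $q\notin U_B$. The other lies in $\overline B$, and it is not closed, since (5) would then give $q\in U_B$. Hence both periods lie in $B$, both were changed, and $z_{t-1}\neq z_t$. By (2) and (6), $h_t(p_t)-h_t(p'_t)\geqslant e_t$. Each added penalty $e_t$ is therefore covered by the saving in its own period $t$, and $C(p')\leqslant C(p)$. □

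The second stopping rule of Gamvros and Raghavan (2012), their Condition (10), is

$$g_t\geqslant e_t\quad\text{or}\quad R^t=P^t\qquad\text{for } t=1,\ldots,T. \tag{7}$$

Under this rule the choice $z_t=q^t_1$ satisfies (6), because $R^t\neq P^t$ in open periods. They pair the rule with the candidate sets $P^t\cap\bigcup_{r=1}^{T}R^r$, which contain the sets (3). Their Theorem 2 follows, and it already holds on the subgraph $G'$. When there are ties, its conclusion must be read as the existence of an optimal super-path in the graph, as the case $T=K_1=1$ with two paths of equal cost shows.

Condition (6) can hold when both (4) and (7) fail. Take $T=3$, $e_2=e_3=2$, and four paths $u,v,w,x$ available throughout. Let their costs be $(0,1,1,1)$ in periods 1 and 2 and $(3,0,2,3)$ in period 3. With $R^1=R^2=\{u\}$ and $R^3=\{v,w\}$, all periods are open, there is no common path, and (7) fails at $t=2$. However, $(z_1,z_2,z_3)=(u,u,v)$ satisfies (6).

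## 4. Concluding remarks

We have derived the common-path theorem from a one-period exchange and the fact that a function preserves equality. The proof also explains the form of the pricing graph. A block borrows the lists of its closed neighbors so that $f_B$ fixes the paths used there, and it needs a common path so that one function serves for the whole block.

The proof of Theorem 1 uses only which periods are adjacent, and never their order. It therefore applies when the periods are the vertices of any finite graph with a non-negative rerouting penalty on each edge, such as a cyclic horizon or a scenario tree. In that setting $e_t+e_{t+1}$ becomes the total penalty on the edges at $t$, and the blocks are the connected components of the subgraph induced by the open periods.

These results concern the correctness of the stopping rules. They give no bound on the number of paths that must be listed.

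## Appendix. Path-dependent rerouting penalties

Suppose now that using $q$ in period $t-1$ and $q'$ in period $t$ costs an arbitrary amount $e_t(q,q')\geqslant 0$. The second sum in (1) becomes $\sum_{t=2}^{T}e_t(p_{t-1},p_t)$. Assume that each period with $R^t\neq P^t$ has a path $z_t\in R^t$ such that

$$h_t(q^t_{K_t})-h_t(z_t)\ \geqslant\ \max_{q\in R^{t-1}}e_t(q,z_t)+\max_{q\in R^{t+1}}e_{t+1}(z_t,q), \tag{8}$$

where a term that refers to period $0$ or $T+1$ is zero. A simultaneous substitution again gives a short proof.

**Theorem 3** (Gamvros and Raghavan, 2012)**.** *For non-negative path-dependent penalties satisfying Condition (8), some optimal super-path lies in $R^1\times\cdots\times R^T$.*

**Proof.** Let $p$ be optimal and let $D=\{t:p_t\notin R^t\}$. Obtain $p'$ by replacing $p_t$ with $z_t$ for all $t\in D$ at once, so that $p'_t\in R^t$ for every $t$. By (2), the routing cost falls by at least the sum over $D$ of the left-hand sides of (8).

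A penalty can change only on a transition into or out of some $t\in D$. Its old value is non-negative. Its new value is at most the corresponding maximum in (8), because the neighboring path of $p'$ belongs to its own period's list. The penalties therefore rise by at most the sum over $D$ of the right-hand sides of (8), and $C(p')\leqslant C(p)$. □

With the penalties of Section 2 and $z_t=q^t_1$, Condition (8) follows from $g_t\geqslant e_t+e_{t+1}$. This gives Proposition 1 of the same paper.
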